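\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\hQ}{\widehat Q}
\newcommand{\oW}{\overline W}
\newcommand{\nmin}{\nu_{\min}}
\newcommand{\nmax}{\nu_{\max}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{Graph Size Is a Lower-Order Effect in Neighbor-Sampling\\ Adam-Type Methods for Training Graph Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neighbor sampling with the control variate estimator (CVE) trains a graph convolutional network (GCN) using stored, outdated node features. Noel, Mancino-Ball and Xu proved an $O(1/\sqrt T)$ rate for Adam-type methods built on this estimator. Their constant grows with the length of an epoch: for $n$ nodes and batch size $b$, their best bound has order $\sqrt{n/(bT)}$. For the same methods, with $D$ sampled neighbors per node, smooth layers and a bounded degree ratio, we prove the rate
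\[
O\Big(\frac1{\sqrt{bT}}+\frac1T+\frac{N}{bD^2T}\Big).
\]
Here $N=n$ for two-layer networks, and $N=O(n)$ at any fixed depth if batches are drawn from all nodes. The graph size thus leaves the leading term. The result extends to Adam with a suitable second-moment parameter. With weight decay it needs no boundedness assumption on the iterates or gradients. For $D=1$ we give matching lower bounds. In particular, the term $n/(bT)$ is necessary for every stepsize, momentum parameter and bounded preconditioner.
\end{abstract}

\section{Introduction}\label{sec:intro}

A GCN \cite{kipf} computes the representation of a node from those of its neighbors, so an exact minibatch gradient can involve much of the graph. Neighbor sampling \cite{sage} limits this growth but biases the gradient. The CVE of Chen, Zhu and Song \cite{vrgcn} stores the last computed representation of each node and samples only the change since then. The remaining bias is caused by the age of the stored values.

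Noel, Mancino-Ball and Xu \cite{nmx} combined the CVE with momentum and adaptive stepsizes. Their main theorem gives an $O(1/\sqrt T)$ rate for SGD, Heavy-Ball SGD, AMSGrad and AdaGrad. It rests on a bias bound of order $\alpha$, the stepsize, with a constant proportional to the number of iterations per epoch \cite[proof of Lemma~6]{nmx}. An epoch is a pass that refreshes every stored value, and in \cite{vrgcn} it takes $n/b$ iterations. With this factor displayed, their bound on the expected squared gradient norm has order at least
\begin{equation}\label{eq:old}
\frac1{\alpha T}+\frac{\alpha n}{b}\;\ge\;2\sqrt{\frac{n}{bT}} .
\end{equation}
It therefore asks for order $n\varepsilon^{-4}$ sampled training nodes to reach gradient norm $\varepsilon$. Since sampling is used precisely when $n$ is large, we ask how the rate really depends on $n$.

\subsection{Contributions}

We keep the algorithm of \cite{nmx} and strengthen its analysis as follows.

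\emph{A sharper key inequality.} In Theorem~\ref{thm:key}, staleness restricts the stepsize but does not multiply the noise term. The preconditioner enters through its squared increments only, whereas \cite[Theorem~1]{nmx} also involves its total variation.

\emph{A faster rate.} Theorem~\ref{thm:rate} lowers the number of sampled training nodes from $O(n\varepsilon^{-4})$ to
\[
O\big(\varepsilon^{-4}+(b+N/D^2)\,\varepsilon^{-2}\big).
\]
The fan-out $D$ helps twice: stored values are refreshed $D$ times as often, and a given error in them causes $D$ times less bias. The theorem includes Adam, for which \cite{nmx} gives experiments but no rate. It treats sampling with replacement directly, without supposing that all stored values are refreshed in each epoch.

\emph{No assumption on the trajectory.} Theorem~\ref{thm:free} gives the same rate, with any prescribed probability, for smooth GCNs with weight decay.

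\emph{Lower bounds.} For $D=1$, Theorem~\ref{thm:lower} shows that $n/(bT)$ is unavoidable on a two-layer GCN. Theorem~\ref{thm:run} shows that the stepsize restriction in Theorem~\ref{thm:key} has the right order.

We assume that the individual layers are smooth, while \cite{nmx} states its assumptions on the objective and the stochastic gradients. Remark~\ref{rem:relu} shows why some condition on the layers is needed. Our constants depend on the depth and the degree ratio. We do not prove that the exponent of $D$ is optimal.

\subsection{Notation}

The parameter $W$ is viewed as a vector with $n_W$ entries and Euclidean norm $\|\cdot\|$. Products, quotients and roots of such vectors are taken entrywise. Derivatives are measured in operator norm. We write $\cF_t$ for the information available before the samples of iteration $t$ are drawn, and $\EE_t=\EE[\,\cdot\mid\cF_t]$. The letters $c,C$ denote positive constants that may change between occurrences. They never depend on $n,b,D,T$ or the number of labels.

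\subsection{Outline}

Section~\ref{sec:form} describes the problem and the algorithm, and Section~\ref{sec:related} discusses earlier work. The upper bounds are in Section~\ref{sec:conv} and the lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:concl} concludes. The longer proofs are in the appendix.

\section{Formulation of GCN Training and the Algorithm}\label{sec:form}

Take an undirected graph on $\mathcal V=\{1,\dots,n\}$ with a set $\mathcal V_{\mathcal L}$ of $m$ labeled nodes. The neighborhood $\mathcal N_v$ includes $v$. Put $d_v=|\mathcal N_v|$ and $\kappa=d_{\max}/d_{\min}$. Let $Q[v,u]=1/d_v$ for $u\in\mathcal N_v$, and $Q[v,u]=0$ otherwise. Starting from the feature matrix $h^{(0)}$, we consider
\begin{equation}\label{eq:net}
h_v^{(k+1)}(W)=\phi_v^{(k)}\big(W,(Qh^{(k)}(W))_v\big)\quad(0\le k<K),\qquad
F(W)=\Omega(W)+\frac1m\sum_{v\in\mathcal V_{\mathcal L}}h_v^{(K)}(W).
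\end{equation}
The last map $\phi_v^{(K-1)}$ is real-valued and includes the readout and the loss. The regularizer $\Omega$ may be zero. We suppose $F^*=\inf F>-\infty$.

The GCN layer $H^{(k+1)}=\sigma(PH^{(k)}W^{(k)})$, where $P[v,u]=(d_vd_u)^{-1/2}$ for $u\in\mathcal N_v$, has this form. Indeed, $P[v,u]=\varsigma_vQ[v,u]/\varsigma_u$ with $\varsigma_v=\sqrt{d_v/d_{\min}}\in[1,\sqrt\kappa]$. So we may take $h_v^{(k)}=H^{(k)}[v,:]/\varsigma_v$ and $\phi_v^{(k)}(W,a)=\sigma(\varsigma_vaW^{(k)})/\varsigma_v$. The same rescaling turns the estimator of \cite{vrgcn,nmx} into \eqref{eq:cve} below.

\subsection{Neighbor Sampling and Receptive Fields}

Fix $1\le b\le m$ and $1\le D\le d_{\max}$. Each iteration draws $b$ independent uniform \emph{roots} $v_1,\dots,v_b$ from $\mathcal V_{\mathcal L}$. Independently for each node $v$ and layer $k$, it draws a uniform subset of $\mathcal N_v$ of size $\min\{D,d_v\}$. Row $v$ of $\hQ^{(k)}$ is the uniform distribution on this subset, so $\EE\hQ^{(k)}=Q$. The receptive field $r^{(K)}$ is the set of roots, and $r^{(k)}$ consists of $r^{(k+1)}$ and its sampled neighbors at layer $k$. Only nodes in the receptive fields are evaluated, but the analysis draws samples for all nodes.

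Let $\omega^{(K)}$ be the empirical distribution of the roots, as a row vector. Put $\omega^{(k)}=\omega^{(k+1)}\hQ^{(k)}$ and $\pi^{(k)}=\EE\omega^{(k)}$, so that $\pi^{(k)}=\pi^{(k+1)}Q$. The \emph{effective size} of the graph is
\begin{equation}\label{eq:N}
N=n\quad\text{if }K\le2,\qquad
N=\max_{1\le k<K}\Big(\sum_{u:\,\pi_u^{(k)}>0}1/\pi_u^{(k)}\Big)^{1/2}\quad\text{if }K\ge3.
\end{equation}
If roots are drawn from all nodes as in \cite{vrgcn}, with zero loss on unlabeled ones, then $\pi_u^{(k)}\ge\kappa^{-K}/n$ and $N\le\kappa^{K/2}n$. For any set of labels, nonzero entries of $\pi^{(k)}$ are at least $d_{\max}^{-K}/n$, so $N=O(n)$ also when degrees are bounded.

\subsection{Control Variate Estimator}

The method keeps a \emph{history} $\bar h^{(k)}$ for each hidden layer. With $\hat h^{(0)}=\bar h^{(0)}=h^{(0)}$, it computes
\begin{equation}\label{eq:cve}
\hat h_v^{(k+1)}=\phi_v^{(k)}\Big(W,\big(\hQ^{(k)}\hat h^{(k)}+(Q-\hQ^{(k)})\bar h^{(k)}\big)_v\Big),\qquad
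G=\nabla\Omega(W)+\frac1b\sum_{i=1}^b\nabla_W\hat h_{v_i}^{(K)}.
\end{equation}
The history is held constant in the differentiation.

\subsection{Adam-type Methods with CVE}

Algorithm~\ref{alg} is the method of \cite{nmx}. Except in the lower bounds, its initial history need not be exact.

\begin{algorithm}[h]
\caption{CVE Adam-type method \cite{nmx}}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $W_1$, an initial history, $\alpha>0$, $\beta_1\in[0,1)$ and $T$. Set $M_0=0$.
\For{$t=1,\dots,T$}
\State Sample roots and neighbors, and compute $\hat h_t^{(k)}$ and $G_t$ by \eqref{eq:cve} at $W_t$.
\State Set $M_t=\beta_1M_{t-1}+(1-\beta_1)G_t$, and form $V_t$ from $G_1,\dots,G_t$.
\State Set $W_{t+1}=W_t-\alpha M_t/\sqrt{V_t}$.
\State Overwrite $\bar h_u^{(k)}$ by $\hat h_{t,u}^{(k)}$ for all $u\in r_t^{(k)}$ and $1\le k<K$.
\EndFor
\State \textbf{Return} $W_\tau$, with $\tau$ uniform on $\{1,\dots,T\}$.
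\end{algorithmic}
\end{algorithm}

\section{Related Works}\label{sec:related}

The closest results are \cite{vrgcn} for SGD and \cite{nmx} for Adam-type updates. The latter adapts the analysis of \cite{clsh} to biased gradients. Both bound the movement during an epoch by the sum of the step lengths, which leads to \eqref{eq:old}.

Other guarantees concern different estimators. GraphFM \cite{graphfm} uses moving averages of features and needs $O(\varepsilon^{-(K+2)})$ iterations. LMC \cite{lmc} also stores backward messages and needs $O(\varepsilon^{-6})$. The federated method of Guo et al.\ \cite{guo} has a bound of order at least $1/(p\sqrt T)$, where $p$ is the smallest probability of sampling a node, so staleness again multiplies the leading term. Faster decay in $T$ is possible if the variance of the gradient itself is reduced, as in SGCN++ \cite{cong} and in coupled compositional optimization \cite{msvr}. Our lower bounds do not apply to such methods. Liu et al.\ \cite{liu} compare full-graph and minibatch training in terms of batch size and fan-out.

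Several ideas in our proofs come from other settings. For SGD with delayed gradients, the delay affects only a lower-order term \cite{ass,sk}, and the maximum delay can be replaced by an average quantity \cite{mbew,ksj}. We follow \cite{sk} in splitting the displacement into drift and noise. A CVE gradient, however, mixes features of many ages, stored errors propagate between layers, and the refresh times are correlated with the noise. A bias of order $1/D$ for smooth functions of a sample mean is familiar from conditional stochastic optimization \cite{hu}. We need a version that is also linear in the history error. Stopping times were used to remove boundedness assumptions for Adam in \cite{lrj}. Adam with fixed parameters need not converge \cite{reddi}, and a residual term of order $1/b$ appears in \cite{zaheer}.

\section{Convergence Results}\label{sec:conv}

We first prove an inequality for any gradient estimator whose bias comes from a randomly refreshed memory. We then apply it to the CVE.

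\subsection{Assumptions}

Let $\theta\in\{1,\dots,T\}$ be a random index with $\{\theta\ge t\}\in\cF_t$. Except in Theorem~\ref{thm:free}, we will take $\theta=T$. For a sequence $z=(z_t)$, put
\[
\tn z^2=\EE\sum_{t\le\theta}\|z_t\|^2.
\]
The bias and the noise are $\delta_t=\EE_tG_t-\nabla F(W_t)$ and $\xi_t=G_t-\EE_tG_t$.

\begin{assumption}[smoothness and bounded gradients]\label{as:smooth}
The gradient $\nabla F$ is $\rho$-Lipschitz on a convex set containing $W_1,\dots,W_{\theta+1}$. For $t\le\theta$, we have $\|\nabla F(W_t)\|\le H$, $\|G_t\|\le H$ and $\EE_t\|\xi_t\|^2\le s^2$.
\end{assumption}

\begin{assumption}[bounded preconditioner]\label{as:V}
For $t\le\theta$, all entries of $V_t$ lie in $[\nmin^2,\nmax^2]$, where $\nmin>0$.
\end{assumption}

A \emph{cell of rate $p$} is a sequence $\oW_1=W_1$, $\oW_{t+1}=I_tW_t+(1-I_t)\oW_t$, where $I_t\in\{0,1\}$ is $\cF_{t+1}$-measurable and $\EE_tI_t=p>0$. The indicator $I_t$ may be correlated with $G_t$.

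\begin{assumption}[bias from memory]\label{as:mem}
There are $L\ge0$, $J\ge1$, $q\in\{1,2\}$, and finitely many cells $\oW^i$ with rates $p_i$ and nonnegative weights $\mu_i$ summing to one, such that
\[
\Big(\sum_i\mu_ip_i^{-q}\Big)^{1/q}\le J,\qquad
\tn\delta\le L\Big(\sum_i\mu_i\tn{W-\oW^i}^q\Big)^{1/q}+L\sqrt J.
\]
\end{assumption}

Thus $J$ is an average waiting time between refreshes, and $L\sqrt J$ allows for an inexact initial memory. For the CVE we derive Assumptions~\ref{as:smooth} and~\ref{as:mem} from a condition on the network.

\begin{assumption}[smooth layers]\label{as:net}
There are a convex set $\cW$ and finite numbers $B,B_0,\dots,B_K$ with the following properties. The rows of the initial $\bar h^{(k)}$ have norm at most $B_k$ for $0\le k<K$. On $\cW\times\{\|a\|\le3B_k\}$, each $\phi_v^{(k)}$ is $C^3$, has norm at most $B_{k+1}$, and has its first three derivatives bounded by $B$. The first two derivatives of $\Omega$ are bounded by $B$ on $\cW$.
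\end{assumption}

A GCN with $C^3$ activations, readout and loss, bounded features and finitely many classes satisfies this on every ball $\cW$.

\begin{lemma}\label{lem:cve}
Suppose Assumption~\ref{as:net} holds and $W_1,\dots,W_{\theta+1}\in\cW$. Then Algorithm~\ref{alg} satisfies Assumptions~\ref{as:smooth} and~\ref{as:mem} with
\[
\rho=H=C,\qquad s^2=\frac Cb,\qquad L=\frac CD,\qquad J=C\Big(1+\frac N{bD}\Big),
\]
where $C$ depends only on $K,\kappa,B,B_0,\dots,B_K$.
\end{lemma}

The proof is in Appendix~\ref{app:cve}.

\subsection{A General Case}

Put $A_t=1/\sqrt{V_t}$, and let all entries of $A_0$ equal $1/\nmin$. Denote the momentum average by $(\cS z)_t=(1-\beta_1)\sum_{i\le t}\beta_1^{t-i}z_i$, so that $M=\cS G$.

\begin{theorem}[Key inequality]\label{thm:key}
There are $c,C>0$, depending only on $\beta_1,\nmin,\nmax$, with the following property. Under Assumptions~\ref{as:smooth}--\ref{as:mem}, if $\alpha(\rho+LJ)\le c$, then
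\begin{equation}\label{eq:key}
\frac{\alpha}{2\nmax}\EE\sum_{t\le\theta}\|\nabla F(W_t)\|^2
\le F(W_1)-\EE F(W_{\theta+1})+C\alpha^2(\rho+L)s^2T+C\alpha\big(H^2+L^2J+\cR\big),
\end{equation}
where $\cR=\EE\sum_{t\le\theta}\|(A_t-A_{t-1})(\cS\xi)_t\|^2$.
\end{theorem}

The proof is in Appendix~\ref{app:key}. The coefficient of $\alpha^2T$ in \eqref{eq:key} is proportional to the variance and is free of $J$. In \cite[Theorem~1]{nmx} this coefficient grows linearly with the epoch length. That theorem has no stepsize restriction, but \eqref{eq:old} is already of constant order once $\alpha$ is of order $b/n$.

\subsection{Several Specific Optimizers}

Table~\ref{tab} lists five optimizers. As suggested in \cite{nmx}, the adaptive ones use an offset $\nu>0$ to keep $V_t$ away from zero. Define
\begin{equation}\label{eq:rate}
\Lambda=1+\frac N{bD^2},\qquad \epsilon_T=\frac1{\sqrt{bT}}+\frac{\Lambda+R}{T},
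\end{equation}
with $R$ taken from the table.

\begin{table}[h]
\centering
\caption{Optimizers. Here $U_0=0$ and $U_t=\beta_2U_{t-1}+(1-\beta_2)G_t^2$, with $\beta_2\in[0,1)$.}\label{tab}
\begin{tabular}{llll}
\toprule
Optimizer&$\beta_1$&$V_t$&$R$\\
\midrule
SGD&$0$&$1$&$0$\\
Heavy-Ball SGD&$(0,1)$&$1$&$0$\\
AMSGrad&$[0,1)$&$\nu^2+\max_{i\le t}U_i$&$\min\{n_W,(1-\beta_2)^2T/b\}$\\
AdaGrad&$[0,1)$&$\nu^2+\frac1t\sum_{i\le t}G_i^2$&$1$\\
Adam&$[0,1)$&$\nu^2+U_t$&$(1-\beta_2)^2T/b$\\
\bottomrule
\end{tabular}
\end{table}

\subsubsection{Convergence in Expectation}

\begin{theorem}\label{thm:rate}
Suppose Assumption~\ref{as:net} holds and the iterates remain in $\cW$. There are $c,C>0$, depending only on $\beta_1$, $\nu$ and the constant in Lemma~\ref{lem:cve}, such that each optimizer in Table~\ref{tab}, run with
\begin{equation}\label{eq:alpha}
\alpha=c\min\Big\{\sqrt{\frac bT},\ \frac1{\Lambda+R}\Big\},
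\end{equation}
satisfies $\EE\|\nabla F(W_\tau)\|^2\le C\,(1+F(W_1)-F^*)\,\epsilon_T$.
\end{theorem}

\begin{remark}
For SGD, Heavy-Ball SGD, AMSGrad and AdaGrad, $R$ is bounded independently of $n,b,D,T$, which gives the rate in the abstract. Adam has the additional term $(1-\beta_2)^2/b$. The other terms dominate it if $1-\beta_2\le(b/T)^{1/4}$, and for every $\beta_2$ if $T\le N/D^2$. If the layers have only two bounded continuous derivatives, the theorem holds with $D$ in place of $D^2$; see the proof of Lemma~\ref{lem:bias}.
\end{remark}

\begin{proof}
We argue for any $\theta$ with $W_1,\dots,W_{\theta+1}\in\cW$. Assumption~\ref{as:V} holds with $\nmin=\nmax=1$ for the first two optimizers, and with $\nmin=\nu$ and $\nmax^2=\nu^2+H^2$ for the others.

We claim that $\cR\le CR$. This is clear when $V_t=1$. For the other rules, we use $\|(\cS\xi)_t\|\le2H$ and $\tn{\cS\xi}^2\le s^2T\le CT/b$, together with $\|A_t-A_{t-1}\|_\infty\le\|V_t-V_{t-1}\|_\infty/(2\nu^3)$, where $V_0=\nu^2$. For AdaGrad, $\|V_t-V_{t-1}\|_\infty\le H^2/t$, which is square summable. For Adam and AMSGrad, $\|V_t-V_{t-1}\|_\infty\le(1-\beta_2)H^2$. For AMSGrad, each entry of $A_t$ is also nonincreasing, so $\sum_t\|A_t-A_{t-1}\|_\infty^2\le n_W/\nu^2$. This proves the claim.

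By Lemma~\ref{lem:cve}, both $\rho+LJ$ and $H^2+L^2J$ are at most $C\Lambda$. Hence Theorem~\ref{thm:key} applies if $c$ is small. The last two terms in \eqref{eq:key} sum to at most $C(\alpha^2T/b+\alpha(\Lambda+R))\le C(c^2+c)$. For small $c$ we obtain
\begin{equation}\label{eq:unit}
\frac{\alpha}{2\nmax}\EE\sum_{t\le\theta}\|\nabla F(W_t)\|^2+\EE F(W_{\theta+1})\le F(W_1)+1.
\end{equation}
Now take $\theta=T$ and use $1/(\alpha T)\le\epsilon_T/c$.
\end{proof}

\subsubsection{Convergence without Boundedness Assumptions}

The loss of a multilayer GCN is usually neither globally smooth nor globally Lipschitz. The next theorem needs neither property, and its hypotheses can be checked before training.

\begin{theorem}\label{thm:free}
Consider a GCN with $C^3$ activations and readout, a nonnegative $C^3$ loss, finitely many classes, and $\Omega(W)=\lambda\|W\|^2/2$ with $\lambda>0$. For every $\gamma\in(0,1)$ there are $c,C>0$ such that each optimizer in Table~\ref{tab}, run with \eqref{eq:alpha}, satisfies
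\[
\PP\big(\|\nabla F(W_\tau)\|^2\le C\epsilon_T\big)\ge1-\gamma.
\]
The constants depend only on $\gamma,\lambda,\kappa,\beta_1,\nu$, the architecture and loss, and norm bounds for $W_1$ and for the rows of the features and the initial history.
\end{theorem}

\begin{proof}
The listed quantities determine a constant $F_1\ge F(W_1)+1$. Let $\varrho^2=4F_1/(\lambda\gamma)$, so that $\|W_1\|\le\varrho$. Assumption~\ref{as:net} holds on the ball $\cW$ of radius $\varrho+1$. Let $\theta$ be the first $t\le T$ with $\|W_{t+1}\|>\varrho$, or $T$ if there is none. For $t\le\theta$, Lemma~\ref{lem:bias} gives $\|G_t\|\le H$. These steps therefore have length at most $\alpha H/\nmin\le1$ when $c$ is small. Thus $W_{\theta+1}\in\cW$, and \eqref{eq:unit} holds.

Both terms on the left of \eqref{eq:unit} are nonnegative. If $\theta<T$, then $F(W_{\theta+1})\ge\lambda\varrho^2/2=2F_1/\gamma$. Hence $\PP(\theta<T)\le\gamma/2$. By Markov's inequality, the event that $\tau\le\theta$ and $\|\nabla F(W_\tau)\|^2>4\nmax F_1/(\gamma\alpha T)$ also has probability at most $\gamma/2$.
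\end{proof}

\section{Lower Bounds}\label{sec:lower}

In this section $D=1$, $\theta=T$, and the initial history is exact. We allow any $\beta_1\in[0,1)$ and any rule for $V_t$ that satisfies Assumption~\ref{as:V}. Constants depend only on $\beta_1,\nmin,\nmax$.

\subsection{Both Terms of the Rate Are Needed}

\begin{theorem}\label{thm:lower}
For every $n$ divisible by three, there is a two-layer GCN as in Theorem~\ref{thm:free}, with strongly convex $F$, such that for all $\alpha>0$, $b\le m$ and $T$,
\[
\EE\|\nabla F(W_\tau)\|^2\ge c\min\Big\{1,\frac n{bT}\Big\}.
\]
The architecture, loss, $\lambda$, $\kappa$, $W_1$ and feature bound do not depend on $n$.
\end{theorem}

\begin{proof}
Take $m=n/3$ disjoint paths on three nodes, with features $(2,0,-2)$ and labeled centers. The two weights are scalars, $W=(w,w')$. The hidden activation is
\[
\sigma(z)=\Big(\frac13+\frac2{\sqrt6}\Big)^{-1}+\frac{4\sqrt6}3\tanh z.
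\]
The readout is the identity, the loss is $\log\cosh(z-1)$, and $\lambda=1$. The first aggregation gives $(1,0,-1)$ on each path, and the second gives $1$ at each center. So
\[
F(W)=\log\cosh(w'-1)+\tfrac12\|W\|^2.
\]
Its minimizer is $W^*=(0,w^*)$, where $w^*=\tanh(1-w^*)\in(1/3,1)$. Start at $w_1=\operatorname{artanh}(1/2)$ and $w_1'=1$. Put $x_t=\|W_t-W^*\|$. Then $w_t\le x_t\le\|\nabla F(W_t)\|$.

Let $j\in\{1,0,-1\}$ indicate the neighbor that a root samples. The $w$-component of the gradient for this root is
\[
g(W)=w+4jw'\operatorname{sech}^2(w)\tanh(w'\hat a-1),
\]
where $\hat a$ equals $4j\tanh w$ plus a bounded term determined by $j$ and the history. Changing first $w'$ and then $w$ shows that $|g(W)-g(W^*)|\le C\|W-W^*\|$. Also $|g(W^*)|\le4$. If the root has not been drawn in an earlier iteration, then $\hat a=1+4j(\tanh w-\frac12)$. In that case $g(W^*)\le-c_0|j|$, where $c_0=4w^*\tanh(3w^*-1)>0$.

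Fix $\eta\in(0,1/2]$ and let $\ell=\min\{T,\lceil\eta m/b\rceil\}$. For $t\le\ell$, a root has been drawn earlier with probability at most $\eta$. Hence the $w$-component of $G_t$ is at most $-X_t+Y_t$, where
\[
X_t,Y_t\ge0,\qquad \EE X_t\ge c_0/3,\qquad \EE Y_t\le4\eta+C\,\EE x_t.
\]
Since $(\cS X)_i\ge(1-\beta_1)X_i$ and $\sum_{i<t}(\cS Y)_i\le\sum_{i<t}Y_i$,
\[
w_t\ge w_1+\alpha\sum_{i<t}\Big(\frac{1-\beta_1}{\nmax}X_i-\frac{Y_i}{\nmin}\Big).
\]
Let $S=\sum_{t\le\ell}\EE x_t$. For a small enough constant $\eta$, we get $\EE x_t\ge w_1+\alpha(c_1(t-1)-C_1S)$ for $t\le\ell$, with constants $c_1,C_1>0$.

If $C_1S\le c_1(\ell-1)/2$, then $\EE x_t\ge w_1$ for at least $\ell/2$ values of $t$. Otherwise $S>c_1(\ell-1)/(2C_1)$. Since also $S\ge w_1$, both cases give $S\ge c\ell$. By the Cauchy--Schwarz inequality, $\sum_{t\le\ell}\EE x_t^2\ge c^2\ell$. Dividing by $T$ finishes the proof.
\end{proof}

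\begin{remark}\label{rem:sgd}
The term $1/\sqrt{bT}$ is the classical cost of label sampling for SGD. Take a one-layer linear GCN on an edgeless graph, with losses $(w-y_v)^2/2$, balanced labels $y_v=\pm1$, and $w_1=1$. Then $u_t=\EE F'(w_t)^2$ satisfies $u_1=1$ and $u_{t+1}=(1-\alpha)^2u_t+\alpha^2/b$. If $\alpha\ge1/2$, the average of $u_1,\dots,u_T$ is at least $\max\{1/T,1/(4b)\}$. If $\alpha<1/2$, it is at least $\alpha/(2b)$ and at least $\min\{1/2,1/(8\alpha T)\}$. In both cases it is at least $1/(4\sqrt{bT})$. So for SGD with $D=1$, $K\le2$ and $bT\ge n$, both terms of our bound $1/\sqrt{bT}+n/(bT)$ are attained, whatever the stepsize.
\end{remark}

\subsection{The Stepsize Restriction Is Needed}

The preceding proof concerns the first pass over the graph. We now show that large stepsizes can cause a failure that lasts exponentially long.

Let $\Psi$ be the Huber function, with $\Psi(0)=0$ and derivative $\psi(z)=\max\{-1,\min\{z,1\}\}$. Take $n/2$ disjoint edges with all nodes labeled, $K=2$, and a scalar parameter with $w_1=0$. On each edge the hidden representations are $w$ and $-w$. The last map is $-\Psi(a)$, and $\Omega(w)=\Psi(w)-w/2$. The exact aggregates vanish, so $F=\Omega$ is convex and $F(w_1)-F^*=1/8$. Whichever neighbor is sampled, the gradient for root $v$ is
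\begin{equation}\label{eq:run}
\psi(w_t)-\tfrac12-\psi(w_t-\bar w_{t,v}).
\end{equation}
Here $\bar w_{t,v}$ is the mean of the two parameter values at which the histories on the edge of $v$ were computed. The representations are unbounded, so this example is aimed at Theorem~\ref{thm:key}. By \eqref{eq:run}, Assumptions~\ref{as:smooth} and~\ref{as:mem} hold with $\rho=L=q=1$, $H=5/2$, $s^2=1/b$ and $J=2n/b$. That theorem therefore applies when $\alpha\le cb/n$.

\begin{theorem}\label{thm:run}
In this example, suppose $n/b\ge C$ and $\alpha\ge Cb/n$. Then, with probability at least $1-Te^{-cn}$, we have $F'(w_t)=1/2$ for all $n/b\le t\le T$.
\end{theorem}

\begin{proof}
Put $\eta=(1-\beta_1)\nmin/(32\nmax)$ and $\ell=\lfloor\eta n/(8b)\rfloor$. For large $C$, we have $\ell\ge1$ and $\eta\ell\ge\beta_1/(1-\beta_1)$. Call a root \emph{recent} if its edge contained a root in one of the preceding $\ell$ iterations. Let $f_t$ be the fraction of recent roots at iteration $t$. Given all earlier draws, a root is recent with probability at most $2\ell b/n\le\eta/4$. So the number $Z$ of recent roots in $\ell$ consecutive iterations satisfies
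\[
\PP(Z>\eta\ell b)\le e^{-\eta\ell b}\,\EE e^Z\le e^{-\eta\ell b+(e-1)\eta\ell b/4}\le e^{-cn}.
\]
Except with probability $Te^{-cn}$, it follows that $\sum_{j=i}^{t-1}f_j\le2\eta(t-i)$ whenever $1\le i\le t-\ell$ and $t\le T$. On this event we prove by induction on $t$ that
\begin{equation}\label{eq:ind}
w_t-w_i\ge1\quad\text{for all }1\le i\le t-\ell.
\end{equation}
Consider a root at iteration $j<t$ that is not recent. If $j\le\ell$, then $\bar w_{j,v}=0$. If $j>\ell$, the induction hypothesis gives $w_j-\bar w_{j,v}\ge1$. In both cases \eqref{eq:run} is at most $-1/2$. It is always at most $3/2$, so $G_j\le-1/2+2f_j$. Therefore, for $i\le t-\ell$,
\[
w_t-w_i\ge\alpha\Big[\frac{(1-\beta_1)(t-i)}{2\nmax}-\frac2{\nmin}\Big(\sum_{j=i}^{t-1}f_j+\frac{\beta_1}{1-\beta_1}\Big)\Big]\ge\frac{\alpha(1-\beta_1)\ell}{4\nmax}\ge1.
\]
This proves \eqref{eq:ind}. Taking $i=1$ gives $w_t\ge1$, and hence $F'(w_t)=1/2$, for $t>\ell$.
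\end{proof}

\begin{remark}[ReLU]\label{rem:relu}
Replace the last map by $-\mathrm{ReLU}(a)-\mathrm{ReLU}(-a)$, with $\mathrm{ReLU}'(0)=0$. The objective is unchanged and $G_t$ is still bounded. Now $G_1=-1/2$, and $G_t=\psi(w_t)-3/2\le-1/2$ whenever $t\ge2$ and $w_1<\dots<w_t$. By induction, $w_t$ increases to infinity and $F(w_t)\to\infty$ for \emph{every} $\alpha>0$. So for networks of the form \eqref{eq:net}, a smooth objective and bounded gradients do not suffice for convergence.
\end{remark}

\section{Conclusion}\label{sec:concl}

For CVE-based Adam-type methods on smooth networks, the size of the graph limits the stepsize and contributes a term of order $1/T$. It does not affect the leading term $1/\sqrt{bT}$. With one sampled neighbor, the term $n/(bT)$ cannot be removed by tuning the stepsize, the momentum or a bounded preconditioner. It remains open whether the factor $D^{-2}$ is optimal, and whether $N$ can be replaced by $n$ for deep networks with arbitrary sets of labels.

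\appendix
\section{Proofs of Lemmas and Theorems}

Let $\chi_t$ be the indicator of $\{t\le\theta\}$. It is $\cF_t$-measurable and nonincreasing in $t$. We use the following fact several times. Suppose that $Z_t$ is $\cF_t$-measurable and that $\EE_t\|Z_{t+1}\|^2\le(1-p)\|Z_t\|^2+\EE_t\|z_t\|^2$ on $\{t\le\theta\}$, where $0<p\le1$. Multiplying by $\chi_t$, taking expectations and summing gives
\begin{equation}\label{eq:sum}
p\,\tn Z^2\le\EE\|Z_1\|^2+\tn z^2.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:key}}\label{app:key}

The first lemma says that, between refreshes, drift accumulates linearly and noise accumulates like a square root. It allows the noise to be correlated with the refreshes.

\begin{lemma}\label{lem:cell}
Suppose that $W_{t+1}-W_t=x_t+y_t+z_{t+1}-z_t$ for $t\le\theta$, where $x_t,y_t,z_{t+1}$ are $\cF_{t+1}$-measurable, $\EE_ty_t=0$ and $z_1=0$. Then every cell of rate $p$ satisfies
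\[
\tn{W-\oW}\le\frac2p\tn x+\sqrt{\frac6p}\,\tn y+2\tn z.
\]
\end{lemma}

\begin{proof}
We have $W_t-\oW_t=X_t+Y_t+z_t-Z_t$, where $X_1=Y_1=Z_1=0$ and
\[
X_{t+1}=(1-I_t)X_t+x_t,\quad Y_{t+1}=(1-I_t)Y_t+y_t,\quad Z_{t+1}=(1-I_t)Z_t+I_tz_t.
\]
The triangle inequality gives $\tn X\le\sqrt{1-p}\,\tn X+\tn x$, so $\tn X\le2\tn x/p$. Next, $\|\EE_t[I_ty_t]\|^2\le p\,\EE_t\|y_t\|^2$. Hence
\[
\EE_t\|Y_{t+1}\|^2=(1-p)\|Y_t\|^2-2\langle Y_t,\EE_t[I_ty_t]\rangle+\EE_t\|y_t\|^2\le(1-p/2)\|Y_t\|^2+3\EE_t\|y_t\|^2.
\]
Finally, $\EE_t\|Z_{t+1}\|^2=(1-p)\|Z_t\|^2+p\|z_t\|^2$. By \eqref{eq:sum}, $\tn Y^2\le6\tn y^2/p$ and $\tn Z\le\tn z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:key}]
In this proof $c\le1$ is the constant in the stepsize condition, and no $C$ depends on it. Write $g_t=\nabla F(W_t)$, $\Delta_t=W_{t+1}-W_t$ and $\tilde\beta=\beta_1/(1-\beta_1)$. Put
\[
\Gamma=\tn g,\qquad \Sigma=s\sqrt T,\qquad \Theta^2=\alpha(\rho+L)\Sigma^2+H^2+L^2J+\cR.
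\]
We have $\tn\xi\le\Sigma$. Jensen's inequality gives $\tn{\cS z}\le\tn z$ for every sequence $z$.

\emph{Step 1: the noise.} Let $u_0=0$, $u_t=A_t(\cS\xi)_t$ and $r_t=(A_t-A_{t-1})(\cS\xi)_t/(1-\beta_1)$. Since $u_t-\beta_1u_{t-1}=(1-\beta_1)(A_{t-1}\xi_t+r_t)$,
\begin{equation}\label{eq:step}
-\Delta_t/\alpha=A_t(\cS g+\cS\delta)_t+r_t+A_{t-1}\xi_t-\tilde\beta(u_t-u_{t-1}).
\end{equation}
Moreover, $\tn u\le C\Sigma$, $\tn r\le C\Theta$, and $\|u_t\|\le CH$ for $t\le\theta$.

\emph{Step 2: the bias.} By \eqref{eq:step}, Lemma~\ref{lem:cell} applies with
\[
x_t=-\alpha\big(A_t(\cS g+\cS\delta)_t+r_t\big),\qquad y_t=-\alpha A_{t-1}\xi_t,\qquad z_t=\alpha\tilde\beta u_{t-1}.
\]
Jensen's inequality gives $(\sum_i\mu_ip_i^{-q/2})^{1/q}\le\sqrt J$. So Assumption~\ref{as:mem} yields
\[
\tn\delta\le C\alpha LJ\,(\Gamma+\tn\delta+\Theta)+C\alpha L\sqrt J\,\Sigma+L\sqrt J.
\]
Here $\alpha LJ\le c$, and $\alpha L\sqrt J\,\Sigma=\sqrt{\alpha LJ}\sqrt{\alpha L}\,\Sigma\le\Theta$. The norm $\tn\delta$ is finite by Assumption~\ref{as:smooth}. For small $c$ we can absorb it on the left. Together with $\Delta_t=-\alpha A_t(\cS G)_t$, this gives
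\begin{equation}\label{eq:delta}
\tn\delta\le C(c\Gamma+\Theta),\qquad \tn\Delta\le C\alpha(\Gamma+\Theta+\Sigma).
\end{equation}

\emph{Step 3: the momentum lag.} The sequence $l=\cS g-g$ satisfies $l_t=\beta_1(l_{t-1}+g_{t-1}-g_t)$, with $l_0=g_0=0$. Using \eqref{eq:delta}, $\alpha\rho\le c$ and $\alpha\rho\Sigma\le\Theta$, we get
\begin{equation}\label{eq:lag}
\tn l\le\tilde\beta\,(H+\rho\tn\Delta)\le C(c\Gamma+\Theta).
\end{equation}

\emph{Step 4: descent.} Sum the inequality $F(W_{t+1})-F(W_t)\le\langle g_t,\Delta_t\rangle+\frac\rho2\|\Delta_t\|^2$ over $t\le\theta$, and substitute \eqref{eq:step} with $\cS g=g+l$. The terms $\chi_t\langle g_t,A_{t-1}\xi_t\rangle$ have mean zero. Summation by parts gives
\[
\sum_{t\le\theta}\langle g_t,u_t-u_{t-1}\rangle=\langle g_\theta,u_\theta\rangle-\sum_{t<\theta}\langle g_{t+1}-g_t,u_t\rangle,
\]
whose expectation is at most $CH^2+C\rho\tn\Delta\Sigma$. Therefore
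\[
\frac{\EE F(W_{\theta+1})-F(W_1)}\alpha\le-\frac{\Gamma^2}{\nmax}+C\Gamma\big(\tn l+\tn\delta+\tn r\big)+CH^2+C\rho\tn\Delta\Sigma+\frac{\rho}{2\alpha}\tn\Delta^2.
\]
By \eqref{eq:delta}, the last two terms are at most $C\alpha\rho(\Gamma+\Theta+\Sigma)^2\le C(c\Gamma^2+\Theta^2)$. With \eqref{eq:delta} and \eqref{eq:lag}, the right side is at most $-\Gamma^2/\nmax+C(c\Gamma^2+\Gamma\Theta+\Theta^2)$. For small $c$, Young's inequality bounds this by $-\Gamma^2/(2\nmax)+C\Theta^2$. This is \eqref{eq:key}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cve}}\label{app:cve}

Constants in this subsection depend only on $K,\kappa,B,B_0,\dots,B_K$. We first estimate how often each node is visited. Let $p_u^{(k)}=\PP(u\in r^{(k)})$.

\begin{lemma}\label{lem:visit}
For $1\le k\le K$, we have $\EE(\omega_u^{(k)})^2\le C\pi_u^{(k)}/b$. If $1\le k<K$ and $\pi_u^{(k)}>0$, then
\[
1/p_u^{(k)}\le1+C/(bD\pi_u^{(k)}).
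\]
\end{lemma}

\begin{proof}
The column sums of $Q$ are at most $\kappa$, so $\pi_u^{(k)}\le\kappa^K/m\le C/b$. Also $\Var\omega_u^{(K)}\le\pi_u^{(K)}/b$, which gives the first claim for $k=K$. We show by downward induction that
\begin{equation}\label{eq:var}
\Var\omega_u^{(k)}\le C\pi_u^{(k)}/(bD)\qquad(k<K).
\end{equation}
At each layer, \eqref{eq:var} implies the first claim. The rows of $\hQ^{(k)}$ are independent of each other and of $\omega^{(k+1)}$, so
\[
\Var\omega_u^{(k)}=\Var(\omega^{(k+1)}Q)_u+\sum_v\EE(\omega_v^{(k+1)})^2\,\Var\hQ^{(k)}[v,u].
\]
We have $\Var\hQ^{(k)}[v,u]\le Q[v,u]/D$, the variance being zero when $d_v\le D$. So the sum is at most $C\pi_u^{(k)}/(bD)$. For $k=K-1$, independence of the roots bounds the first term by
\[
\frac1b\sum_v\pi_v^{(K)}Q[v,u]^2\le\frac{\pi_u^{(k)}}{bd_{\min}}\le\frac{\kappa\pi_u^{(k)}}{bD}.
\]
For $k<K-1$, the Cauchy--Schwarz inequality bounds it by $\kappa\sum_vQ[v,u]\Var\omega_v^{(k+1)}$, and the induction hypothesis applies. This proves \eqref{eq:var}. Finally, $p_u^{(k)}\ge\PP(\omega_u^{(k)}>0)\ge(\pi_u^{(k)})^2/\EE(\omega_u^{(k)})^2$.
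\end{proof}

The next lemma treats a single iteration. It supplies the second factor $1/D$.

\begin{lemma}\label{lem:bias}
Under Assumption~\ref{as:net}, fix $W\in\cW$ and a history with $\|\bar h_u^{(k)}\|\le B_k$ for all $k,u$. Put $E_u^{(k)}=\|\bar h_u^{(k)}-h_u^{(k)}(W)\|$. Then $\|\hat h_u^{(k)}\|\le B_k$, $\|G\|\le C$, and
\[
\EE\|G-\EE G\|^2\le\frac Cb,\qquad
\|\EE G-\nabla F(W)\|\le\frac CD\sum_{k=1}^{K-1}\sum_u\pi_u^{(k)}E_u^{(k)}.
\]
\end{lemma}

\begin{proof}
Both $Q$ and $\hQ^{(k)}$ are row-stochastic. By induction on $k$, the aggregates in \eqref{eq:cve} have norm at most $3B_k$, and $\|\hat h_u^{(k)}\|\le B_k$. Put $Y_v^{(k)}=(\hat h_v^{(k)},\partial_W\hat h_v^{(k)})$, and define the offsets $o^{(k)}=(Q-\hQ^{(k)})\bar h^{(k)}$. The chain rule gives
\[
Y_v^{(k+1)}=\Phi_v^{(k)}\big((\hQ^{(k)}Y^{(k)})_v+(o_v^{(k)},0)\big),\qquad
\Phi(a,Z)=\big(\phi(W,a),\ \partial_W\phi(W,a)+\partial_a\phi(W,a)Z\big).
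\]
By another induction, the inputs of $\Phi_v^{(k)}$ lie in a convex set $\{\|a\|\le3B_k,\ \|Z\|\le C\}$. On this set its first two derivatives are bounded by $C$. The vector $G-\nabla\Omega(W)$ is the second component of $\sum_v\omega_v^{(K)}Y_v^{(K)}$, so $\|G\|\le C$.

\emph{Variance.} Redrawing one root changes $G$ by at most $C/b$. Redrawing row $v$ of $\hQ^{(k)}$ changes $Y_v^{(k+1)}$ by at most $C$, and hence changes $G$ by at most $C\omega_v^{(k+1)}$. The Efron--Stein inequality bounds the variance of a function of independent variables by half the sum of the expected squared changes under such redraws. With Lemma~\ref{lem:visit}, this gives the bound $C/b$.

\emph{Bias.} Let $\eta^{(k)}=\bar h^{(k)}-h^{(k)}(W)$. For $\lambda\in[0,1]$, let $G(\lambda)$ be the estimator with history $h^{(k)}(W)+\lambda\eta^{(k)}$. These histories obey the same norm bounds. At $\lambda=0$ every forward value is exact, whatever the sample. Then $G(0)-\nabla\Omega(W)$ is a sum of products in which each of the independent factors $\omega^{(K)},\hQ^{(K-1)},\dots,\hQ^{(1)}$ occurs at most once. Hence $\EE G(0)=\nabla F(W)$.

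Let $\Xi_v^{(k)}$ be the derivative of $G(\lambda)$ with respect to $o_v^{(k)}$. Then
\begin{equation}\label{eq:interp}
G'(\lambda)=\sum_{k=1}^{K-1}\sum_v\Xi_v^{(k)}\big((Q-\hQ^{(k)})\eta^{(k)}\big)_v.
\end{equation}
By the chain rule, $\Xi_v^{(k)}$ is a weighted sum of products of derivatives of the maps $\Phi$, indexed by the sampled paths from the roots to node $v$ at layer $k+1$. The weights are nonnegative, sum to $\omega_v^{(k+1)}$, and do not involve $\hQ^{(k)}$. In particular, $\|\Xi_v^{(k)}\|\le C\omega_v^{(k+1)}$. This already gives the bias bound without the factor $1/D$, using only two derivatives of $\phi$.

Now fix $k$ and $v$. If $d_v\le D$, the corresponding term of \eqref{eq:interp} is zero. Otherwise, condition on all samples except the $D$-element set $S$ that defines row $v$ of $\hQ^{(k)}$, and write $\Xi(S)=\Xi_v^{(k)}$. Exchanging one element of $S$ changes the input of $\Phi_v^{(k)}$ by at most $C/D$. It therefore changes every input at a higher layer by at most $C/D$, and changes $\Xi(S)$ by at most $C\omega_v^{(k+1)}/D$.

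Given $u\in\mathcal N_v$, leave $S$ unchanged if $u\in S$, and otherwise replace a uniform element of $S$ by $u$. The result is uniform among the sets that contain $u$. Thus $\|\EE_S\Xi-\EE_S[\Xi\mid u\in S]\|\le C\omega_v^{(k+1)}/D$. Since $\PP(u\in S)/D=Q[v,u]$, the conditional mean of the $(k,v)$ term of \eqref{eq:interp} is
\[
\sum_{u\in\mathcal N_v}Q[v,u]\big(\EE_S\Xi-\EE_S[\Xi\mid u\in S]\big)\eta_u^{(k)}.
\]
Its norm is at most $(C/D)\,\omega_v^{(k+1)}(QE^{(k)})_v$. Take expectations, sum over $v$ and $k$, and integrate over $\lambda$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cve}]
By the chain rule, each exact $h_u^{(k)}$ has its first two derivatives bounded by $C$ on $\cW$, and so does $F$. By Lemma~\ref{lem:bias}, the bounds on the history persist for $t\le\theta$. That lemma then gives the rest of Assumption~\ref{as:smooth}.

If $K=1$ the bias is zero, so let $K\ge2$. Take $q=1$ if $K=2$ and $q=2$ otherwise. For $1\le k<K$ and $\pi_u^{(k)}>0$, let $\oW^{k,u}$ be the cell that is refreshed when $u\in r_t^{(k)}$. Give it weight $\pi_u^{(k)}/(K-1)$. Lemma~\ref{lem:visit} and \eqref{eq:N} give
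\[
\Big(\sum_u\pi_u^{(k)}(p_u^{(k)})^{-q}\Big)^{1/q}\le1+\frac{CN}{bD}\le J.
\]
This is the first condition of Assumption~\ref{as:mem}.

For the second, let $E_{t,u}^{(k)}$ be the history error of Lemma~\ref{lem:bias} at iteration $t$, and define
\[
e_{t,u}^{(k)}=\|\hat h_{t,u}^{(k)}-h_u^{(k)}(W_t)\|,\qquad
\bar e_{t,u}^{(k)}=\|\bar h_{t,u}^{(k)}-h_u^{(k)}(\oW_t^{k,u})\|.
\]
Then $E_{t,u}^{(k)}\le C\|W_t-\oW_t^{k,u}\|+\bar e_{t,u}^{(k)}$. Omitting $k$ and $u$, we have $\bar e_{t+1}=I_te_t+(1-I_t)\bar e_t$ and $\bar e_1\le C$. Given $\cF_t$, the indicator $I_t$ depends only on the roots and the samples at layers $j\ge k$, while $e_t$ depends only on the samples at layers $j<k$. They are therefore conditionally independent, and \eqref{eq:sum} gives $\tn{\bar e}^2\le\tn e^2+C/p$. Writing $[z]_k=(\sum_u\pi_u^{(k)}\tn{z_u}^q)^{1/q}$, we obtain
\begin{equation}\label{eq:E}
[E^{(k)}]_k\le C\,[W-\oW^{k,\cdot}]_k+[e^{(k)}]_k+C\sqrt J.
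\end{equation}

The first layer has exact inputs, so $e^{(1)}=0$. This is all that is needed when $K=2$. For $K\ge3$, the aggregate in \eqref{eq:cve} differs from the exact one by $\hQ^{(k)}(\hat h^{(k)}-h^{(k)})+(Q-\hQ^{(k)})(\bar h^{(k)}-h^{(k)})$. Hence, entrywise,
\[
e_t^{(k+1)}\le C\big(\hQ^{(k)}e_t^{(k)}+\hQ^{(k)}E_t^{(k)}+QE_t^{(k)}\big).
\]
Square this and apply Jensen's inequality to each row. The matrix $\hQ^{(k)}$ of iteration $t$ is independent of $(\chi_t,e_t^{(k)},E_t^{(k)})$, and $\pi^{(k+1)}Q=\pi^{(k)}$. Since $q=2$, it follows that
\begin{equation}\label{eq:e}
[e^{(k+1)}]_{k+1}\le C\big([e^{(k)}]_k+[E^{(k)}]_k\big).
\end{equation}
Lemma~\ref{lem:bias}, the triangle inequality, and induction on $k$ in \eqref{eq:E} and \eqref{eq:e} now give
\[
\tn\delta\le\frac CD\sum_{k=1}^{K-1}[E^{(k)}]_k\le\frac CD\Big(\sum_{k=1}^{K-1}[W-\oW^{k,\cdot}]_k+\sqrt J\Big).
\]
This is the second condition of Assumption~\ref{as:mem}, with $L=C/D$.
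\end{proof}

\begin{thebibliography}{99}\small
\bibitem{kipf} T. Kipf and M. Welling. Semi-supervised classification with graph convolutional networks. ICLR, 2017.
\bibitem{sage} W. Hamilton, R. Ying and J. Leskovec. Inductive representation learning on large graphs. NeurIPS, 2017.
\bibitem{vrgcn} J. Chen, J. Zhu and L. Song. Stochastic training of graph convolutional networks with variance reduction. ICML, 2018. arXiv:1710.10568.
\bibitem{nmx} M. Noel, G. Mancino-Ball and Y. Xu. Neighbor-sampling based momentum stochastic methods for training graph neural networks. arXiv:2508.00267, 2025.
\bibitem{clsh} X. Chen, S. Liu, R. Sun and M. Hong. On the convergence of a class of Adam-type algorithms for non-convex optimization. ICLR, 2019.
\bibitem{graphfm} H. Yu, L. Wang, B. Wang, M. Liu, T. Yang and S. Ji. GraphFM: Improving large-scale GNN training via feature momentum. ICML, 2022. arXiv:2206.07161.
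\bibitem{lmc} Z. Shi, X. Liang and J. Wang. LMC: Fast training of GNNs via subgraph-wise sampling with provable convergence. ICLR, 2023. arXiv:2302.00924.
\bibitem{guo} Z. Guo, W. Wu, C. Chen, L. Zhang, O. Kotevska and R. Madduri. Provably communication-efficient and privacy-preserving federated graph neural networks. arXiv:2605.26243, 2026.
\bibitem{cong} W. Cong, M. Ramezani and M. Mahdavi. On the importance of sampling in training GCNs: Tighter analysis and variance reduction. arXiv:2103.02696, 2021.
\bibitem{msvr} W. Jiang, G. Li, Y. Wang, L. Zhang and T. Yang. Multi-block-single-probe variance reduced estimator for coupled compositional optimization. arXiv:2207.08540, 2022.
\bibitem{liu} M. Liu, D. Zheng, J. Su and C. Wu. Full-graph vs.\ mini-batch training: Comprehensive analysis from a batch size and fan-out size perspective. arXiv:2601.22678, 2026.
\bibitem{ass} Y. Arjevani, O. Shamir and N. Srebro. A tight convergence analysis for stochastic gradient descent with delayed updates. ALT, 2020.
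\bibitem{sk} S. Stich and S. P. Karimireddy. The error-feedback framework: Better rates for SGD with delayed gradients and compressed updates. JMLR, 2020.
\bibitem{mbew} K. Mishchenko, F. Bach, M. Even and B. Woodworth. Asynchronous SGD beats minibatch SGD under arbitrary delays. arXiv:2206.07638, 2022.
\bibitem{ksj} A. Koloskova, S. Stich and M. Jaggi. Sharper convergence guarantees for asynchronous SGD for distributed and federated learning. NeurIPS, 2022.
\bibitem{hu} Y. Hu, S. Zhang, X. Chen and N. He. Biased stochastic first-order methods for conditional stochastic optimization and applications in meta learning. NeurIPS, 2020.
\bibitem{lrj} H. Li, A. Rakhlin and A. Jadbabaie. Convergence of Adam under relaxed assumptions. arXiv:2304.13972, 2023.
\bibitem{reddi} S. Reddi, S. Kale and S. Kumar. On the convergence of Adam and beyond. ICLR, 2018.
\bibitem{zaheer} M. Zaheer, S. Reddi, D. Sachan, S. Kale and S. Kumar. Adaptive methods for nonconvex optimization. NeurIPS, 2018.
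\end{thebibliography}

\end{document}
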